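# Additive Noise Channels with Side Information: Exponential Dirty Paper and a Converse to Costa's Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine when interference known non-causally at the transmitter costs no capacity on a real memoryless additive noise channel. The noise may have any density, and the input may obey any average cost constraint under which the interference-free capacity is positive, finite and attained. Up to location and scale, exactly three families of noise and optimal input have this writing on dirty paper (WDP) property: Gaussian noise with Gaussian input, exponential noise with Verdú's input, and log-gamma noise with log-beta input. In these cases no interference reduces the capacity. In all other cases, every i.i.d. interference whose density is positive on a half-line reduces it strictly. In particular, the exponential dirty paper channel has capacity log(1+SNR) at every SNR. Under a power constraint, the Gaussian is the only noise law of finite capacity with the WDP property, as conjectured by Cohen and Lapidoth. For the K-receiver exponential noise broadcast channel with private messages and known interference, we obtain the sum capacity, and the capacity region to within one bit per receiver.

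## I. INTRODUCTION

Gel'fand and Pinsker [1] found the capacity of a channel with side information (SI) known non-causally at the encoder. Costa [2] used their formula to show that known Gaussian interference does not reduce the capacity of the power-constrained Gaussian channel. The interference need not be Gaussian, as shown by Cohen and Lapidoth [3] and by Erez, Shamai and Zamir [4].

The role of the noise is less well understood. Cohen and Lapidoth [5] showed, under additional conditions, that non-Gaussian noise causes a loss. They conjectured that only Gaussian noise has the WDP property; see the account in [6], which also gives lower bounds for general noise. Cohen and Zamir [7] constructed discrete channels with arbitrarily large loss. Conditions for the absence of loss can be stated in terms of an optimal auxiliary random variable [8], but they do not say which noise laws admit such a variable.

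Exponential noise is the natural next case. Verdú [9] showed that a nonnegative input of mean $m_x$ in exponential noise of mean $m_z$ has capacity $\log(1+m_x/m_z)$. Hajizadeh and Hodtani [10] verified the WDP property for the Gaussian three-receiver broadcast channel (BC), and then considered its counterpart with exponential noise and exponential interference. That paper and the single-receiver study [11] use the auxiliary variable $U=X+S$ and give bounds, which in [11] meet only at high SNR.

In this paper we show that the exponential dirty paper channel suffers no loss at any SNR. The encoder is nonlinear: it sends $X=(U-S)^+$, so that $X+S=\max(U,S)$. A third family, log-gamma noise, also has the WDP property for a suitable cost. Our main result is that there is no fourth. It holds for every noise density and every cost under which the interference-free capacity is positive, finite and attained, and it needs no smoothness, support or moment assumption. Hence, for i.i.d. noise of finite capacity, the Cohen–Lapidoth conjecture is true under a power constraint, and it does not extend to general costs.

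Several ingredients are classical. The direct part extends the independence argument of [3] to nonlinear encoders. It uses the independence properties of exponential and gamma variables studied by Ferguson [12] and Lukacs [13], and the Poisson codebooks of Li and Anantharam [14]. The converse reduces the coding problem, through a stability estimate, to a functional equation of the kind met in the study of sufficient statistics for location families. The special role of these distributions in that subject goes back to Dynkin [15], Ferguson [16] and Pfanzagl [17]. We solve the equation in full because we need it without regularity assumptions.

Section II fixes the model. Sections III and IV treat the channels with and without the WDP property. Section V gives examples, Section VI treats the exponential noise BC, and Section VII concludes.

## II. BASIC DEFINITIONS AND PRELIMINARIES

### A. Basic definitions

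Logarithms are natural, boldface letters denote $n$-sequences, and $x^\pm=\max(\pm x,0)$. For a function or distribution $\psi$ on $\mathbb R$, we write $\psi_t(y)=\psi(y-t)$. An *exponential function* is one of the form $Ke^{\lambda y}$ with $K\ge0$ and $\lambda\in\mathbb R$.

***Definition 1:*** The additive noise channel with SI is
$$Y_i=X_i+S_i+Z_i .$$
The noise is i.i.d., and the message, the interference and the noise are independent. We are given a Borel cost $c:\mathbb R\to[0,\infty]$ and a budget $P<\infty$. The encoder maps the message and $\boldsymbol s$ to a word satisfying $\sum_i c(x_i)\le nP$. The decoder sees only $\boldsymbol y$. The capacity under average error probability is $C_S$, and the interference-free capacity is
$$C_0=\sup\{I(X;X+Z): Ec(X)\le P\}.$$

***Definition 2:*** The channel is *regular* if $Z$ has a density $f$, $0<C_0<\infty$, and some input $X^*$ attains $C_0$. We then let $g$ be the density of $X^*+Z$ and put $d(x)=D(f_x\|g)$.

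The interference is *spread* if it is i.i.d. with a density that is positive a.e. on some half-line. Gaussian and exponential interferences of any positive variance are spread.

***Definition 3:*** The pair $(X^*,Z)$ is *special* if, for some $x_0,z_0$ and $\sigma\ne0$, the laws of $(X^*-x_0)/\sigma$ and $(Z-z_0)/\sigma$ form a row of the following table. Here $\mathrm{Exp}(a)$ has rate $a$, and $\mathrm{Gamma}(a)$ has shape $a$ and unit scale.

| Type | Input | Noise | Parameters |
|---|---|---|---|
| G | $\mathcal N(0,a)$ | $\mathcal N(0,1)$ | $a>0$ |
| E | $a\,\delta_0+(1-a)\,\mathrm{Exp}(a)$ | $\mathrm{Exp}(1)$ | $0<a<1$ |
| L | $\log \mathrm{Beta}(a,b)$ | $\log\mathrm{Gamma}(a+b)$ | $a,b>0$ |

### B. Preliminaries

The first assertion below is the usual saddle-point property [18].

***Lemma 1:*** On a regular channel, $Ec(X)\le P$ implies $Ed(X)\le C_0$. Moreover, $g$ is not a translate of $f$.

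*Proof:* Mix the laws of $X^*$ and $X$ with weights $1-\lambda$ and $\lambda$, and let $g^{(\lambda)}$ be the output density. The mixture is feasible, and $ED(f_{X^*}\|g^{(\lambda)})\ge C_0$. Hence
$$C_0\ge(1-\lambda)C_0+\lambda\,ED(f_X\|g^{(\lambda)}).$$
Thus $ED(f_X\|g^{(\lambda)})\le C_0$. Let $\lambda\to0$ and use lower semicontinuity of divergence.

If $g$ were a translate of $f$, the characteristic function of $X^*$ would have modulus one near the origin. Then $X^*$ would be constant and $C_0=0$. ∎

For the usual constraints, regularity only requires finite capacity.

***Lemma 2:*** Let $Z$ have any law. Suppose that $c$ is lower semicontinuous, $c\le P$ on some open interval, and $c(x)/\log|x|\to\infty$ as $|x|\to\infty$. If $C_0<\infty$, the channel is regular.

*Proof:* Let $v$ be the density of $Z$ plus an independent standard Cauchy variable, and put $\tilde d(x)=D(P_{Z+x}\|v)$. For every input,
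$$E\tilde d(X)=I(X;X+Z)+D(P_{X+Z}\|v).\tag{1}$$
Take $X$ uniform on a bounded interval where $c\le P$. Its output density is at most a constant times $v$, so (1) is finite. Hence $\tilde d$ is finite somewhere, and $Z$ has a density. This input also shows that $C_0>0$, since distinct translates of a law differ.

We have $|\log v(y+x)-\log v(y)|\le2\log(1+|x|)$, so $|\tilde d(x)-\tilde d(x')|\le 2\log(1+|x-x'|)$. The feasible input laws form a weakly compact set, on which $E\tilde d(X)$ is continuous by uniform integrability. The last term of (1) is lower semicontinuous. The mutual information is therefore upper semicontinuous and attains its supremum. ∎

## III. ADDITIVE NOISE CHANNELS WITH THE WDP PROPERTY

***Theorem 1:*** If the channel is regular and $(X^*,Z)$ is special, then $C_S=C_0$ for every interference process.

***Corollary 1.1:*** With exponential noise of mean $m_z$ and a nonnegative input of average at most $m_x>0$,
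$$C_S=\log\left(1+\frac{m_x}{m_z}\right)$$
for every interference process, and in particular for i.i.d. exponential interference of any mean.

Indeed, the type E input with $\sigma=m_z$ and $a=m_z/(m_x+m_z)$ has mean $m_x$ and makes $X+Z$ exponential. It therefore maximizes the output entropy [9], and Theorem 1 applies.

The proof of the theorem uses the following coding lemma.

***Lemma 3:*** Let $N$ have a density $p_N$ and finite entropy, let $\varphi$ be a Borel function, and let $W$ be independent of $N$. Put $B=\varphi(N)-N+W$, and let $q$ be a density with $E|\log q(B)|<\infty$. Suppose that
$$R<h(N)+E\log q(B).\tag{2}$$
Then the channel with i.i.d. noise distributed as $W$ has a sequence of random codes of rate $R$ with two properties. For every message and every $\boldsymbol s$, the input is i.i.d. with the law of $\varphi(N)$. The error probability tends to zero uniformly in $\boldsymbol s$.

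*Proof:* Fix $\epsilon>0$ such that $R+\epsilon$ also satisfies (2).

*Codebook generation:* For each message $j$, draw an independent Poisson process $\Pi_j$ of points $(\boldsymbol u,\tau)\in\mathbb R^n\times(0,\infty)$, with Lebesgue intensity.

*Encoding:* Given $j$ and $\boldsymbol s$, choose the point $(\boldsymbol U,T)\in\Pi_j$ that minimizes $\tau/p_N^n(\boldsymbol u-\boldsymbol s)$. Put $\boldsymbol N=\boldsymbol U-\boldsymbol s$ and send $X_i=\varphi(N_i)$.

By the mapping theorem, the points $(\boldsymbol u-\boldsymbol s,\ \tau/p_N^n(\boldsymbol u-\boldsymbol s))$ with finite second coordinate form a Poisson process of intensity $p_N^n\times$ Lebesgue. Hence $\boldsymbol N\sim p_N^n$, and $T/p_N^n(\boldsymbol N)\sim\mathrm{Exp}(1)$.

*Decoding:* Declare the unique message whose process contains a point with
$$\tau\le e^{-n(R+\epsilon)}q^n(\boldsymbol y-\boldsymbol u).$$
The pairs $(N_i,Y_i-U_i)$ are i.i.d. copies of $(N,B)$. By the law of large numbers, the chosen point passes the test with probability tending to one. The other processes are independent of $\boldsymbol Y$, and the test region has volume $e^{-n(R+\epsilon)}$. So a wrong message passes with probability at most $e^{-n\epsilon}$. ∎

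***Proof of Theorem 1:***

*Achievability:* After shifting and scaling, we may assume that $x_0=z_0=0$ and $\sigma=1$. Take independent $A,B$ and a function $\varphi$ as follows, and put $N=A-B$.

| Type | $A$ | $B$ | $\varphi(\nu)$ | $A-\varphi(N)$ |
|---|---|---|---|---|
| G | $\mathcal N(0,1+a)$ | $\mathcal N(0,1+1/a)$ | $a\nu/(1+a)$ | $(A+aB)/(1+a)$ |
| E | $\mathrm{Exp}(a)$ | $\mathrm{Exp}(1-a)$ | $\nu^+$ | $\min(A,B)$ |
| L | $\log\mathrm{Gamma}(a)$ | $\log\mathrm{Gamma}(b)$ | $-\log(1+e^{-\nu})$ | $\log(e^A+e^B)$ |

In each row, $\varphi(N)$ has the law of $X^*$, while $A-\varphi(N)$ has the law of $Z$ and is independent of $N$. For type G this is a covariance computation. For type L it is the independence of the sum and the ratio of two gamma variables. For type E, the joint density of $(N,\min(A,B))$ is
$$a(1-a)\,e^{-a\nu^+-(1-a)\nu^-}\,e^{-z},\qquad z>0 .$$

We may therefore write $A=\varphi(N)+Z$ and $B=\varphi(N)-N+Z$. The map $(A,B)\mapsto(N,Z)$ preserves Lebesgue measure, so $h(A)+h(B)=h(N)+h(Z)$. Apply Lemma 3 with $W=Z$ and with $q$ the density of $B$. It gives every rate below
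$$h(N)-h(B)=h(A)-h(Z)=C_0.\tag{3}$$

It remains to meet the cost constraint. If some symbol has cost less than $P$, append $\lceil\epsilon n\rceil$ copies of it. The constraint then fails with vanishing probability, and in that event we send this symbol throughout. If there is no such symbol, then $c(X^*)=P$ almost surely and no padding is needed. Averaging over the interference shows that some fixed codebook has vanishing error probability.

*Converse:* For a uniform message $M$, Lemma 1 applied to the time-averaged input law gives
$$I(M;Y^n)\le I(M;Y^n|S^n)\le\sum_{i=1}^nEd(X_i)\le nC_0.\tag{4}$$
Fano's inequality completes the proof. ∎

## IV. ADDITIVE NOISE CHANNELS WITHOUT THE WDP PROPERTY

***Theorem 2:*** Suppose that the channel is regular and $(X^*,Z)$ is not special. Then there are a finite set $F\subset\mathbb R$ and a constant $\eta>0$, depending only on $f$ and $g$, such that every i.i.d. interference with a density $p$ satisfies
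$$C_S\le C_0-\eta\left(\int\min_{s\in F}p(r+s)\,dr\right)^2.\tag{5}$$
In particular, $C_S<C_0$ for every spread interference.

***Corollary 2.1:*** On a regular channel, if one spread interference causes no loss, then no interference process causes a loss.

***Corollary 2.2:*** Let the interference be spread and let $P>0$. Let the noise have any law for which $C_0<\infty$ under the constraint in question.

1. Under the power constraint $EX^2\le P$, we have $C_S=C_0$ if and only if $Z$ is Gaussian.
2. Under the constraints $X\ge0$ and $EX\le P$, we have $C_S=C_0$ if and only if $Z$ is a constant plus an exponential variable.
3. Under the amplitude constraint $|X|\le P$, we always have $C_S<C_0$.

***Proof of Theorem 2:*** We use three lemmas. Lemma 4 solves the equation that an exactly lossless scheme would satisfy. Lemma 5 shows that, when this equation has no solution, it has no approximate solution either. Lemma 6 turns that into a loss of rate.

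***Lemma 4:*** Consider a regular channel. Let $\beta\ge0$ be locally integrable and not a.e. equal to an exponential function. Let $\rho:\mathbb R\to[0,\infty)$ be continuous, and let $t$ be continuous on $J=\{\rho>0\}$. Suppose that for every $s\in\mathbb R$,
$$\beta\, g_s=\rho(s)\,f_{t(s)}\quad\text{a.e.},\tag{6}$$
where the right side is zero for $s\notin J$. Then $(X^*,Z)$ is special.

*Proof:* The open set $J$ is nonempty, because $\int\rho=\int\beta>0$. Put $x(s)=t(s)-s$. For $s\in J$, equation (6) reads
$$\beta(z+t(s))\,g(z+x(s))=\rho(s)f(z)\quad\text{for a.e. }z.\tag{7}$$

*Step 1: neither $t$ nor $x$ is constant on a component of $J$.* We first record an observation.

(∗) Let $I\subset J$ be an open interval, and let $k$ be a positive function on a set $\mathcal E$ of positive measure. Suppose that for each $s\in I$ we have $\psi(y+s)=\rho(s)k(y)$ for a.e. $y\in \mathcal E$. Then $\log\rho$ is affine on $I$. Also, for a.e. $y\in \mathcal E$, the function $\psi$ agrees a.e. on $y+I$ with a nonzero exponential function. The same holds with $y-s$ and $y-I$.

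To see this, note that $\mathcal E\cap(\mathcal E-\delta)$ has positive measure for all small $\delta$. When $s,s+\delta\in I$, we have $\rho(s+\delta)/\rho(s)=k(y+\delta)/k(y)$ a.e. on that set. So the $\delta$-increments of the continuous function $\log\rho$ do not depend on $s$, and $\log\rho$ is affine. Fubini's theorem gives the second assertion.

Now suppose that $x$ is constant on a component $I$ of $J$. By (7), restricted to $\{f>0\}$, observation (∗) applies to $\beta$. Since $\rho$ vanishes at any finite endpoint of $I$, we get $I=\mathbb R$. Then $\beta$ is an exponential function, which is excluded. If instead $t$ is constant on $I$, the same argument makes $g$ an exponential function on $\mathbb R$. This is impossible for a density.

*Step 2: the supports.* Let $\mathcal B,\mathcal G,\mathcal F$ be the sets of points at which $\{\beta>0\}$, $\{g>0\}$, $\{f>0\}$ have Lebesgue density one. They differ from those sets by null sets. Taking density points ignores null sets and commutes with translations and finite intersections. Hence $\mathcal B\cap(\mathcal G+s)$ equals $\mathcal F+t(s)$ exactly for $s\in J$, and is empty otherwise. It follows that
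$$(s,z)\mapsto(z+t(s),\,z+x(s))$$
is a homeomorphism from $J\times\mathcal F$ onto $\mathcal B\times\mathcal G$. Its inverse is $(y,v)\mapsto(y-v,\ y-t(y-v))$.

Let $I$ and $I_F$ be any connected components of $J$ and $\mathcal F$. The image of $I\times I_F$ is a product $I_B\times I_G$ of components of $\mathcal B$ and $\mathcal G$. By Step 1, both $I_B$ and $I_G$ are nondegenerate intervals. Moreover,
$$I=I_B-I_G,\qquad I_B\cap(I_G+s)=I_F+t(s)\quad(s\in I).\tag{8}$$
All the nonempty intersections in (8) have the same length. If one of $I_B,I_G$ were bounded above and the other bounded below, these intersections would take every sufficiently small positive length. So either one of the two intervals is $\mathbb R$, or they are half-lines pointing in the same direction. In both cases $J=I=\mathbb R$.

If $I_B=\mathbb R$, then $I_G=I_F+x(s)$ for all $s$. Since $x$ is not constant, $I_F=I_G=\mathbb R$. If $I_G=\mathbb R$, the same argument with $t$ gives $I_F=I_B=\mathbb R$.

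In the remaining case, $I_F$ is a half-line pointing in the same direction as $I_B$ and $I_G$. By (8), $t(s)$ has the form $\max(t_1,s+t_2)$ for right half-lines and $\min(t_1,s+t_2)$ for left half-lines. It cannot have both forms, so $\mathcal F$ has only one component. The homeomorphism then shows that $\mathcal B$ and $\mathcal G$ are connected too.

*Step 3: half-lines.* After a reflection and translations, we may assume that $\beta,g,f$ are supported on $(0,\infty)$ and positive a.e. there. Then $t(s)=s^+$. For $s<0$ we have $t(s)=0$, so (∗) shows that $g$ is an exponential function on $(0,\infty)$. For $s>0$ we have $x(s)=0$, so the same holds for $\beta$. It then holds for $f=\beta g/\rho(0)$. Thus $f$ and $g$ are exponential densities.

*Step 4: the whole line.* Now $\beta,g,f$ are positive a.e. We first show that their logarithms are locally integrable.

Since $t$ is continuous and not constant, there are an interval $[\theta_1,\theta_2]$ of positive length and a bounded Borel function $s(\theta)$ on it with $t(s(\theta))=\theta$. A first hitting time serves. By (6) and Fubini's theorem,
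$$\frac1{\beta(y)}\int_{\theta_1}^{\theta_2}f(y-\theta)\,d\theta=\int_{\theta_1}^{\theta_2}\frac{g(y-s(\theta))}{\rho(s(\theta))}\,d\theta\quad\text{a.e.}$$
The right side is integrable in $y$, and the integral on the left is continuous and positive. Hence $1/\beta$ is locally integrable. The same argument with $x$ in place of $t$, applied to $f(y-x(s))/g(y)=\beta(y+s)/\rho(s)$, shows that $1/g$ is locally integrable. Therefore $\log\beta$ and $\alpha=\log g$ are locally integrable, and by (6) so is $\zeta=\log f$.

Take logarithms in (6) and differentiate in $y$ in the sense of distributions:
$$(\log\beta)'+\alpha'_s=\zeta'_{t(s)}.\tag{9}$$
Both $\alpha''$ and $\zeta''$ are nonzero, because $g$ and $f$ are integrable. Given $s_0$, choose a test function $\psi$ such that the smooth function $\Phi(\theta)=\langle\zeta'_\theta,\psi\rangle$ has $\Phi'(t(s_0))\ne0$. By (9), $\Phi(t(s))$ is smooth in $s$. Since $t$ is continuous, the inverse function theorem shows that $t$ is smooth near $s_0$.

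Differentiating (9) in $s$ and translating by $-s$ gives
$$\alpha''=t'(s)\,\zeta''_{x(s)}.\tag{10}$$
In particular $t'$ never vanishes. A second differentiation gives $t''(s)\zeta''=t'(s)x'(s)\zeta'''$. By Step 1 we can choose $s$ with $x'(s)\neq0$, so $\zeta'''=\kappa\zeta''$ for a constant $\kappa$. Together with (10), this shows that both $\zeta''$ and $\alpha''$ are multiples of $e^{\kappa z}$.

If $\kappa=0$, then $f$ and $g$ are Gaussian. Otherwise, after scaling by $\kappa$, each is proportional to a function $\exp(\lambda z-Ke^z)$. Integrability forces $\lambda,K>0$, so each is a translate of a log-gamma density.

*Step 5: the input.* In all three cases, $X^*+Z$ has finite variance. This variance exceeds that of $Z$ because $X^*$ is not constant. The variances of $\mathrm{Exp}(a)$ and $\log\mathrm{Gamma}(a)$ decrease strictly in $a$. So, up to translations and a common scale, $f$ and $g$ are the densities of $Z$ and $A$ in the proof of Theorem 1, for admissible parameters. The characteristic function of $Z$ has no zeros in any of the three cases. Hence $g$ determines the law of $X^*$, which is the one in Definition 3. ∎

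***Lemma 5:*** Under the hypotheses of Theorem 2, there are a probability density $w$, a finite set $F\ni0$ and a constant $L>0$ such that
$$2\pi(0)\le\int\beta w+L\sum_{s\in F}\big\|\beta g_s-\pi(s)f_{t(s)}\big\|_1\tag{11}$$
for all measurable $\beta\ge0$, all $\pi:F\to[0,\infty)$ and all $t:F\to\mathbb R$.

*Proof:* Let $\bar g$ be the convolution of $g$ with the standard Cauchy density. Choose a positive continuous function $\ell$, tending to infinity as $|y|\to\infty$, such that $w=\ell\bar g$ is a probability density. Then $w(y)$ is at least a positive constant times $(1+y^2)^{-1}$.

For every $r>0$ there is a constant $K_r$ such that $\int_y^{y+1}g_s\le K_r\min_{[y,y+1]}\bar g$ for all $y$ and all $|s|\le r$. So if $\int\beta w\le2$, the Cauchy–Schwarz inequality gives
$$\int_y^{y+1}\sqrt{\beta g_s}\le\left(\frac{2K_r}{\min_{[y,y+1]}\ell}\right)^{1/2},\qquad|s|\le r.\tag{12}$$
The right side is bounded and tends to zero as $|y|\to\infty$.

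We use the translation-invariant norm and the cone
$$\|\psi\|_*=\sup_y\int_y^{y+1}|\psi|\le\|\psi\|_2,\qquad \mathcal K=\{\lambda\sqrt{f_t}:\lambda\ge0,\ t\in\mathbb R\}.$$
Any $\|\cdot\|_*$-bounded sequence $\lambda_n\sqrt{f_{t_n}}$ has a subsequence along which $\lambda_n\to\lambda$ and one of the following holds:

(i) $t_n\to t$, and the sequence converges in $\|\cdot\|_*$ to $\lambda\sqrt{f_t}$;

(ii) $|t_n|\to\infty$, and the sequence converges to zero in $L^1_{\rm loc}$.

In particular, $\mathcal K$ is closed in $\|\cdot\|_*$.

Suppose that (11) fails for every $F$ and $L$. Take finite sets $F_n\ni0$ increasing to $\mathbb Q$, and take $L=n$. A counterexample has $\pi(0)>0$, and by homogeneity we may assume $\pi(0)=1$. We obtain $\beta^{(n)},\pi^{(n)},t^{(n)}$ with $\int\beta^{(n)}w<2$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, they also satisfy
$$\Big\|\sqrt{\beta^{(n)}g_s}-\sqrt{\pi^{(n)}(s)f_{t^{(n)}(s)}}\Big\|_*\le\sqrt{2/n},\qquad s\in F_n.\tag{13}$$

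Along a subsequence, $\sqrt{\beta^{(n)}}$ converges weakly in $L^2(w)$ to a nonnegative function. Call it $\sqrt\beta$. Then $\int\beta w\le2$. For every $s$, the functions $\sqrt{\beta^{(n)}g_s}$ converge to $\sqrt{\beta g_s}$ when tested against bounded functions of compact support.

By (12), (13) and the alternatives above, $\sqrt{\beta g_s}\in\mathcal K$ for every rational $s$. For $s=0$, alternative (ii) is impossible: a unit window moving with $t^{(n)}(0)$ would carry an integral of $\sqrt{\beta^{(n)}g}$ bounded away from zero, contrary to (12). Hence $\beta g$ is a translate of $f$.

The map $s\mapsto\sqrt{\beta g_s}$ is continuous in $\|\cdot\|_*$. Distant windows are controlled by (12). The remaining windows are controlled by Cauchy–Schwarz and the $L^2$ continuity of $s\mapsto\sqrt{g_s}$. Since $\mathcal K$ is closed, (6) holds for every real $s$, with the continuous function
$$\rho(s)=\|\sqrt{\beta g_s}\|_*^2\,/\,\|\sqrt f\|_*^2 .$$
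If $s_n\to s$ and $\rho(s)>0$, alternative (ii) cannot occur along any subsequence. Alternative (i) then gives $t(s_n)\to t(s)$, because distinct translates of $f$ differ. So $t$ is continuous on $\{\rho>0\}$.

Finally, $\int\beta(y)(1+y^2)^{-1}dy<\infty$. Thus $\beta$ is locally integrable and is not a nonconstant exponential function. It is not constant either, since $\beta g$ is a translate of $f$ and, by Lemma 1, $g$ is not. Lemma 4 now shows that $(X^*,Z)$ is special, a contradiction. ∎

***Lemma 6:*** Let $F$ and $L$ be as in Lemma 5. Let $S$ have density $p$, and put $\delta=\int\min_{s\in F}p(r+s)\,dr$. Let $(U,S,X)$ be independent of $Z$, with $U$ taking values in a standard Borel space. If $I(U;S)$ and $Ed(X)$ are finite, then $Y=X+S+Z$ satisfies
$$I(U;Y)-I(U;S)\le Ed(X)-\frac{\delta^2}{2L^2|F|^2}.\tag{14}$$

*Proof:* Let $\pi(u,s)$ be the density of $P_{US}$ with respect to $P_U\times P_S$. Let $\beta(u,y)$ be the density of $P_{UY}$ with respect to $P_U\times P_Y$; it exists because $Y$ has conditional Lebesgue densities given $U$. Choose versions whose $P_U$-averages equal one for every $s$ and every $y$.

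With respect to the measure $P_U(du)P_S(ds)P_{X|US}(dx|u,s)\,dy$, both
$$\pi(u,s)f(y-s-x)\qquad\text{and}\qquad\beta(u,y)g(y-s)$$
are probability densities, and the first is the density of $(U,S,X,Y)$. The divergence of the first from the second is
$$\Delta=I(U;S)+Ed(X)-I(U;Y).$$
Define
$$e(s)=\int\inf_t\big\|\beta(u,\cdot)g_s-\pi(u,s)f_t\big\|_1\,P_U(du).$$
The infimum may be taken over rational $t$, so $e$ is measurable. Pinsker's inequality gives $\int e(s)p(s)\,ds\le\sqrt{2\Delta}$.

For $r\in\mathbb R$, apply (11) to $\beta(u,\cdot+r)$ and $\pi(u,\cdot+r)$, and average over $u$. This gives
$$2\le1+L\sum_{s\in F}e(r+s).$$
Multiply by $\min_{s\in F}p(r+s)$ and integrate over $r$. We get $\delta\le L|F|\sqrt{2\Delta}$, which is (14). ∎

We can now finish the proof of the theorem. Given a code, define
$$U_i=(M,Y^{i-1},S_{i+1}^n),\qquad a_i=I(M,S_{i+1}^n;Y^i).$$
Since $(M,S_{i+1}^n)$ is independent of $S^i$, the argument for (4) gives $a_i\le I(M,S^n_{i+1};Y^i|S^i)\le nC_0$. The chain rule and the independence of the $S_i$ give
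$$a_{i-1}=I(M,S_{i+1}^n;Y^{i-1})+I(U_i;S_i),$$
$$a_i\le I(M,S_{i+1}^n;Y^{i-1})+I(U_i;Y_i).$$
In particular $I(U_i;S_i)$ is finite. Summing $a_i-a_{i-1}$ and using Lemmas 6 and 1, we obtain
$$I(M;Y^n)\le\sum_{i=1}^n\big[I(U_i;Y_i)-I(U_i;S_i)\big]\le nC_0-\frac{n\delta^2}{2L^2|F|^2}.$$
Fano's inequality proves (5). If the interference is spread, the integrand in (5) is positive a.e. on a half-line, so $\delta>0$. ∎

***Proof of the corollaries:*** Corollary 2.1 combines Theorems 1 and 2.

In Corollary 2.2, all three channels are regular by Lemma 2. Every special input is unbounded, which proves part 3. The "if" statements in parts 1 and 2 are types G and E of Theorem 1.

For the "only if" statements, Theorem 2 shows that $(X^*,Z)$ is special. The function $V(P')=\sup\{Ed(X):Ec(X)\le P'\}$ is concave and nonnegative on $[0,\infty)$, and $V(P)=C_0$ by Lemma 1. Let $\gamma\ge0$ be a supergradient at $P$. Then
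$$d(x)\le C_0+\gamma\,(c(x)-P)$$
wherever $c$ is finite. Equality holds almost surely at $X^*$, since $Ed(X^*)=C_0$.

In the coordinates of Definition 3, $d$ is given on the support of the input, up to an additive constant, by
$$\frac{x^2}{2(1+a)}\ \ \text{(G)},\qquad ax\ \ \text{(E)},\qquad(a+b)e^x-ax\ \ \text{(L)}.\tag{15}$$
Each special input law dominates Lebesgue measure on a half-line. So $d$ equals $\gamma c$ plus a constant a.e. on that half-line. The cost $x^2$ therefore allows only type G. The cost $x$ allows only type E, and $X^*\ge0$ forces $\sigma>0$. ∎

***Remark 2.1:*** The converse uses only $\sum_iEc(X_i)\le nP$. It therefore also holds for randomized encoders under a constraint on the expected cost.

## V. EXAMPLES

*Multiplicative gamma noise.* Type L does occur. Take $c=d$ as in (15) and $P=Ed(X^*)$. Then $I(X;X+Z)\le Ed(X)\le P$ for every feasible input, with equality at $X^*$. After exponentiation the channel becomes
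$$\tilde Y=\tilde X\tilde S\tilde Z,\qquad \tilde Z\sim\mathrm{Gamma}(a+b),$$
with a constraint on the average of $(a+b)\tilde X-a\log\tilde X$. By Theorem 1, an arbitrary positive gain sequence $\tilde S$ known only at the transmitter costs nothing at this budget. The encoder sends $\tilde X=\tilde U/(\tilde U+\tilde S)$.

*Gaussian noise with other constraints.* Gaussian noise alone does not ensure the WDP property. By Theorem 2, any spread interference strictly lowers the capacity of the Gaussian channel with an amplitude constraint. The same is true for a finite constellation of at least two points, and for a nonnegative mean-constrained input.

*Interference that is not spread.* Some condition on the interference is needed for a strict loss. Let the input alphabet be $\{0,10\}$, and let $Z$ and $S$ be uniform on $[0,1]$. The pair is not special, yet $C_S=C_0=\log2$.

## VI. ADDITIVE EXPONENTIAL NOISE K-RECEIVER BROADCAST CHANNEL WITH ARBITRARY DIRT

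Consider the channel $Y_k=X+S_k+Z_k$, $k=1,\dots,K$, with a private message for each receiver. The input is nonnegative with average at most $P$. The noise $Z_k$ is i.i.d. exponential with mean $m_k$, where $m_1\le\dots\le m_K$. The interference processes are arbitrary, jointly independent of the noises and messages, and known non-causally at the transmitter only. The model of [10, Sec. VI] has $K=3$ and exponential interference.

***Theorem 3:*** For any $P_1,\dots,P_K\ge0$ with $\sum_kP_k\le P$, the rates
$$R_k\le\log\left(1+\frac{P_k}{m_k+\sum_{j<k}P_j}\right),\qquad k=1,\dots,K,\tag{16}$$
are achievable. Every achievable tuple satisfies
$$R_k+\dots+R_K\le\log(1+P/m_k),\qquad k=1,\dots,K.\tag{17}$$
If a nonnegative tuple $(R_k)$ satisfies (17), then $\big((R_k-\log2)^+\big)$ is achievable.

***Corollary 3.1:*** The sum capacity is $\log(1+P/m_1)$. If all the noise means equal $m$, the capacity region is $\sum_kR_k\le\log(1+P/m)$.

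***Proof:***

*Achievability:* We use successive dirty paper coding, as in [19]. Send $X=\sum_kX_k$, encoding the layers in the order $K,\dots,1$ with independent codebooks from Lemma 3. Layers with $P_k=0$ are omitted.

Put $\mu_k=m_k+\sum_{j<k}P_j$. Layer $k$ treats $S_k+\sum_{j>k}X_j$ as interference. It uses the type E variables $N,B$ for noise mean $\mu_k$ and input mean $P_k$, with $q$ the exponential density of $B$.

By Lemma 3, each layer is i.i.d. with a fixed law, given the messages, the interferences and the codebooks of the layers encoded before it. The effective noise $W=Z_k+\sum_{j<k}X_j$ is therefore i.i.d. and independent of the codebook, message and interference of layer $k$. It is nonnegative with mean $\mu_k$.

Since $\log q$ is affine on $[0,\infty)$, the value $E\log q(N^-+W)$ depends on $W$ only through its mean. It thus equals $-h(B)$, as it does for exponential $W$. Now (2) and (3) give (16). The cost constraint and the choice of fixed codebooks are handled as in Theorem 1.

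*Converse:* Reveal all the interferences to receiver $k$, which then observes $X+Z_k$. For $j>k$, it can produce a sequence with the law of $X+Z_j$ by adding independent variables with a scaled type E input law, or nothing if $m_j=m_k$. It can then add $S_j$ and run decoder $j$. So it decodes messages $k,\dots,K$ with vanishing error probability, and (4) gives (17).

*The gap:* Put $r_k=(R_k-\log2)^+$. Solving (16) with equality for these rates requires the total budget
$$\sum_{k=1}^Km_k\,(e^{r_k}-1)\,e^{r_{k+1}+\dots+r_K}.\tag{18}$$
Let $k$ be the $i$-th largest index with $r_k>0$. By (17), $e^{r_k+\dots+r_K}\le2^{-i}(1+P/m_k)$. The $k$-th term of (18) is then at most
$$m_k(e^{r_k+\dots+r_K}-1)\le2^{-i}P .$$
Hence (18) is at most $P$.

The corollary follows by giving the whole budget to one receiver at a time and time sharing. ∎

***Remark 3.1:*** For equal noise and interference means $m$, Theorem 6 of [10] states the bound $R_k\le\log(2+P/m)-0.154431$. It is derived from $I(X;Y)$ with $X$ independent of $S$, which treats the interference as unknown noise. For $P\ge6m$ it lies below the rate $\log(1+P/m)$ achieved above. It therefore does not hold for a transmitter that knows the interference.

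## VII. CONCLUSION

Among regular scalar additive noise channels, the WDP property holds for exactly three families of noise and optimal input: the Gaussian, exponential and log-gamma pairs of Definition 3. A single spread interference is enough to distinguish them from all other pairs. This gives the capacity of the exponential dirty paper channel, and it proves the Cohen–Lapidoth conjecture for i.i.d. noise of finite capacity under a power constraint.

For the exponential noise BC with known interference, we found the sum capacity, the capacity region for equal noise means, and the region to within one bit per receiver in general. We have not determined the exact region for unequal noise means.

## REFERENCES

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, pp. 439–441, 1983.

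[3] A. S. Cohen and A. Lapidoth, "The Gaussian watermarking game," *IEEE Trans. Inf. Theory*, vol. 48, pp. 1639–1667, 2002.

[4] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, pp. 3820–3833, 2005.

[5] A. S. Cohen and A. Lapidoth, "Generalized writing on dirty paper," in *Proc. IEEE ISIT*, 2002, p. 227.

[6] I. Bergel, D. Yellin, and S. Shamai, "A lower bound on the data rate of dirty paper coding in general noise and interference," *IEEE Wireless Commun. Lett.*, 2014; arXiv:1507.03804.

[7] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 54, pp. 1477–1487, 2008.

[8] R. J. Barron, B. Chen, and G. W. Wornell, "The duality between information embedding and source coding with side information and some applications," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

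[9] S. Verdú, "The exponential distribution in information theory," *Probl. Inf. Transm.*, vol. 32, pp. 86–95, 1996.

[10] S. Hajizadeh and G. A. Hodtani, "Three-receiver broadcast channels with side information," arXiv:1212.3844, 2012.

[11] M. Monemizadeh, S. Hajizadeh, G. A. Hodtani, and S. A. Seyedin, "Capacity bounds for dirty paper with exponential dirt," arXiv:1212.3690, 2012.

[12] T. S. Ferguson, "A characterization of the exponential distribution," *Ann. Math. Statist.*, vol. 35, 1964.

[13] E. Lukacs, "A characterization of the gamma distribution," *Ann. Math. Statist.*, vol. 26, 1955.

[14] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[15] E. B. Dynkin, "Necessary and sufficient statistics for a family of probability distributions," *Uspekhi Mat. Nauk*, vol. 6, 1951.

[16] T. S. Ferguson, "Location and scale parameters in exponential families of distributions," *Ann. Math. Statist.*, vol. 33, 1962.

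[17] J. Pfanzagl, "Transformation groups and sufficient statistics," *Ann. Math. Statist.*, vol. 43, 1972.

[18] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

[19] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.
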